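\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tp}{\mathsf{T}}

\begin{document}

\title{Invariant laws of the infinite Wigner $K$-matrix\\ for wave systems with absorption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the orthogonal and the unitary symmetry class, we classify the random Wigner reaction matrices $K(z)$ with infinitely many channels whose law is invariant under every change of boundary conditions in finitely many channels. Besides this symmetry we assume only analyticity and passivity. Each such law is a unique mixture of extreme ones. These are the perfect absorber and the ideal chaotic cavities with a reparametrised complex energy and a passive trace-class load. For the ideal time-reversal invariant cavity with uniform absorption we also give the joint density of all entries of the $M\times M$ matrix $K$ for every $M$, including the open case of odd $M\ge3$.
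\end{abstract}

\section{Introduction}

Waves scattered by a chaotic cavity show an irregular pattern of resonances, whose statistics are described very accurately by random matrix theory; see \cite{FS} for a recent review. With $M$ open channels, the response of the cavity is encoded in the scattering matrix $S$ or, equivalently, in the Wigner reaction matrix $K$. In the Heidelberg approach \cite{VWZ} they are modelled by
\begin{equation}\label{heid}
S=(1-iK)(1+iK)^{-1},\qquad K=W^\dagger\Big(\lambda+\frac{i\alpha}{\mathcal N}-H\Big)^{-1}W .
\end{equation}
Here $H$ is a GOE ($\beta=1$) or GUE ($\beta=2$) matrix of size $\mathcal N\to\infty$ with limiting spectrum $[-2,2]$. The $\mathcal N\times M$ matrix $W$ has independent Gaussian entries of variance $1/\mathcal N$, and $\alpha\ge0$ is a uniform absorption. In microwave experiments $K$ is measured as a normalised impedance \cite{Hem}.

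For $\alpha>0$ the time-reversal invariant case $\beta=1$ is the difficult one. The law of a diagonal entry of $K$ was found in \cite{SSF}. Belga Fedeli and Fyodorov \cite{BF} computed the characteristic functions of the real and the imaginary part of an off-diagonal entry, taken separately. The joint law led them to averages of half-integer powers of characteristic polynomials \cite{FN} which they could not evaluate. The review \cite{FS} describes the distribution of the full matrix as not known in closed form. The closest results concern the eigenvalues of $S^\dagger S$. Brouwer and Beenakker \cite{BB} found their density for $M=2$. Grabsch \cite{Gr}, building on \cite{JVK}, found it for all $M$ when $\beta=2$ and for even $M$ when $\beta=1$, and left odd $M$ open.

Behind these computations lies a more basic question: why should $K$ have the law prescribed by (\ref{heid}), and what other laws are possible? At one energy and without absorption, symmetry gives the answer. If no boundary condition in the channels is preferred, then $S$ belongs to a circular ensemble \cite{Dy}. Wigner \cite{Wi} proposed such an invariance for the whole function of the energy, and the random matrix model does have it \cite{BFB,NV,VV}. With absorption, or at several energies, the symmetry group is no longer transitive. For a fixed $M$ it leaves, for example, the law of the eigenvalues of $S^\dagger S$ completely free. Recent characterisations of random matrix statistics use other information: the loop equations in \cite{BH}, and independent Gaussian eigenvector amplitudes combined with a finite-rank symmetry in \cite{OA}.

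The main goal of this paper is to show that Wigner's invariance becomes decisive when it is required for every number of channels at once. We find all laws with this property for $\beta=1$ and $\beta=2$, jointly at all complex energies. No Hamiltonian, no independence and no moment condition is assumed. Wigner--Dyson levels and Gaussian couplings are part of the conclusion. At a single energy the only parameters are a uniform absorption and a summable sequence of localised absorbers. We then compute, for $\beta=1$ and every $M$, the density of $K$ when the absorption is purely uniform.

\section{Discussion of the main results}

\subsection{Classification of the invariant laws}

Let $\F=\mathbb R$ if $\beta=1$ and $\F=\mathbb C$ if $\beta=2$. We write $\im A=(A-A^\dagger)/2i$, and denote the operator and Hilbert--Schmidt norms by $\|\cdot\|$ and $\|\cdot\|_2$.

A \emph{reaction function} is a holomorphic square matrix function $K(z)$ on the upper half-plane with $\im K\le0$, which is symmetric if $\beta=1$. Its scattering matrix $S=(1-iK)(1+iK)^{-1}$ is a contraction, since
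\begin{equation}\label{T}
T:=1-S^\dagger S=4(1-iK^\dagger)^{-1}(-\im K)(1+iK)^{-1}\ge0 .
\end{equation}
A \emph{change of boundary conditions} is a map
\begin{equation}\label{act}
S(z)\longmapsto U S(z)U',
\end{equation}
where $U,U'$ are constant unitary matrices, with $U'=U^\tp$ if $\beta=1$. This convention for pairs $U,U'$ is kept throughout. Two reaction functions related by (\ref{act}) are called \emph{equivalent}.

An \emph{infinite reaction function} is an array $(K_{ab}(z))_{a,b\ge1}$ whose upper left $N\times N$ corners $K_N$ are all reaction functions. It describes a system to which any number of antennas can be attached. Let $S_N$ and $T_N$ be the matrices associated with $K_N$. If $S_N$ is split into blocks of sizes $M$ and $N-M$, then
\begin{equation}\label{corner}
S_M=S_{11}-S_{12}(1+S_{22})^{-1}S_{21}.
\end{equation}
Arrays carry the topology of locally uniform convergence of each entry. The law of a random infinite reaction function is \emph{invariant} if, for every $N$, the law of the function $S_N$ is preserved by all the maps (\ref{act}). The invariant laws form a convex set. It contains the point mass $\mu_\infty$ at $K\equiv-i$, the perfect absorber.

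The other extreme points will be labelled by pairs $\omega=(f,\Sigma)$, where
\begin{itemize}
\item $f$ is a scalar holomorphic function on the upper half-plane with $\im f\ge0$ and $\re f(i)=0$;
\item $\Sigma$, the \emph{load}, is a deterministic infinite reaction function with $\Sigma(i)=-i\kappa$, where $\kappa=\diag(\kappa_j)$, $1\ge\kappa_1\ge\kappa_2\ge\dots\ge0$ and $\sum_j\kappa_j<\infty$.
\end{itemize}
As shown in Section \ref{s:lim}, $\Sigma(z)$ is a trace-class operator on $\ell^2$. We denote its scattering matrix by $s(z)$.

Let $(x_n)$ be the $\mathrm{Sine}_\beta$ process, the bulk limit of the Gaussian and circular ensembles, with density $1/\pi$. Let $v_n,g_n$ be infinite vectors of standard Gaussian variables in $\F$, all independent of each other and of $(x_n)$. Using only the $n$ with $|x_n|\le L$, form $X_L=\diag(x_n)$ and the matrices $V_L$, $G_L$ with rows $v_n^\dagger$, $g_n^\dagger$. We shall see that the limit
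\begin{equation}\label{model}
K^\omega(z)=\lim_{L\to\infty}V_L^\dagger\big(f(z)-X_L-G_L\Sigma(z)G_L^\dagger\big)^{-1}V_L
\end{equation}
exists in probability. Let $\mu_\omega$ be its law.

\begin{theorem}\label{t1}
Let $\beta\in\{1,2\}$.
\begin{enumerate}
\item[(a)] The extreme invariant laws are exactly $\mu_\infty$ and the laws $\mu_\omega$. Every invariant law is a mixture of these laws, in a unique way.
\item[(b)] Under $\mu_\omega$, for all $z$ and $j$, the $j$-th largest eigenvalue of $T_N(z)$ converges as $N\to\infty$ to that of $1-s(z)^\dagger s(z)$, and
\begin{equation}\label{lln}
\Tr T_N(z)\longrightarrow \Tr\big(1-s(z)^\dagger s(z)\big)+4\im f(z).
\end{equation}
Both limits hold in probability.
\item[(c)] Two pairs $(f,\Sigma)$ and $(\tilde f,\tilde\Sigma)$ give the same law if and only if $\tilde f=f$ and $\tilde s=UsU'$ for constant unitary operators $U,U'$, with $U'=U^\tp$ if $\beta=1$.
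\end{enumerate}
\end{theorem}

A single matrix with $\im K\le0$, symmetric if $\beta=1$, can be regarded as a constant reaction function. This gives the classification at one energy.

\begin{corollary}\label{c1}
Apart from $\mu_\infty$, the extreme invariant laws of a single infinite matrix $K$ are in bijection with the sequences
\[
\alpha\ge0,\qquad 1\ge\kappa_1\ge\kappa_2\ge\dots\ge0,\qquad \textstyle\sum_j\kappa_j<\infty .
\]
They are given by (\ref{model}) with $f\equiv i\alpha$ and $\Sigma\equiv-i\kappa$.
\end{corollary}

When $\Sigma=0$, formula (\ref{model}) reads $K^\omega(z)=K^{\rm id}(f(z))$, where
\begin{equation}\label{ideal}
K^{\rm id}(w)=\lim_{L\to\infty}\sum_{|x_n|\le L}\frac{v_nv_n^\dagger}{w-x_n}
\end{equation}
describes the ideal cavity. The matrix $K^{\rm id}(i\alpha)$ is the usual bulk limit of (\ref{heid}) at $\lambda=0$. One further condition singles out this model: when many channels are open, no incident wave should lose a finite fraction of its flux.

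\begin{corollary}\label{c2}
An invariant law satisfies $\|T_N(i)\|\to0$ in probability if and only if it is a mixture of laws of functions $K^{\rm id}(f(\cdot))$. If such a law is also extreme and is preserved by real translations of $z$, then it is the law of $K^{\rm id}(az+i\alpha)$ for two constants $a,\alpha\ge0$.
\end{corollary}

\noindent{\bf Note 1.} The condition on $\|T_N(i)\|$ cannot be dropped, even for stationary lossless systems. Take $f=0$ and the one-channel load $\Sigma(z)=-\tan(\tau z)$ with $\tau>0$. This is a delay line, $s(z)=e^{2i\tau z}$. A translation of $z$ only multiplies $s$ by a phase, so $\mu_\omega$ is stationary, whereas $\kappa_1=\tanh\tau>0$.

\medskip
\noindent{\bf Note 2.} Theorem \ref{t1} is an analogue of the classification of conjugation-invariant infinite Hermitian matrices \cite{Pi,OV}, with the linear action replaced by a fractional linear one. We use Vershik's ergodic method, as in \cite{OV}. For unitary matrices the maps (\ref{corner}) were studied by Neretin \cite{Ne}. A cavity with a finite load is the stub model of mesoscopic physics \cite{Br,BBu}, and the idea that many weak lossy channels act as uniform absorption is taken from \cite{BB}. We do not treat the symplectic class or partially broken time-reversal invariance.

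\subsection{The density for preserved time-reversal invariance and uniform absorption}

Let $K$ be a complex symmetric $M\times M$ matrix with $\Gamma=-\im K>0$. By (\ref{T}),
\[
T^{-1}=\tfrac14(1+iK)\,\Gamma^{-1}(1-iK^\dagger).
\]
Put $D(t)=e^{-4\alpha t}\det(T^{-1}-t)$ and $\Delta(t)=\prod_{1\le a<b\le n}(t_a-t_b)$.

\begin{theorem}\label{t2}
Let $\beta=1$, $\alpha>0$ and $M\ge1$. With respect to Lebesgue measure on the complex symmetric matrices with $\Gamma>0$, the $M\times M$ corner of $K^{\rm id}(i\alpha)$ has the density
\begin{equation}\label{dens}
\mathcal P(K)=c_M\,\alpha^{M(2M+1)/2}\;\frac{e^{-2\alpha\Tr(T^{-1}-1)}}{(\det\Gamma)^{M+1}}\;J_M ,
\end{equation}
where $c_M$ depends only on $M$, and
\begin{align}
J_{2n}&=\int_{[0,1]^n}\Delta(t)^4\prod_{a=1}^n t_a(1-t_a)D(t_a)\,dt_a ,\label{even}\\
J_{2n-1}&=\int_0^\infty\frac{du}{\sqrt{u(1+u)D(-u)}}\int_{[0,1]^n}\Delta(t)^4\prod_{a=1}^n\frac{t_a(1-t_a)D(t_a)}{(t_a+u)^2}\,dt_a .\label{odd}
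\end{align}
\end{theorem}

\noindent{\bf Note 3.} Formula (\ref{even}) is the eigenvalue density of \cite{Gr} written in terms of $K$. For $M=2$ it goes back to \cite{BB}, and the joint law of $\re K_{12}$ and $\im K_{12}$ sought in \cite{BF} is a marginal of that case. The case $M=1$ was solved in another form in \cite{SSF}. The new part is (\ref{odd}) for $M\ge3$. Our derivation follows the route of \cite{JVK,Gr} and supplies the missing integral representation. It also covers finitely many equal lossy channels, see (\ref{finitek}), which is the form in which \cite{Gr} poses the problem.

\section{Derivations of the main results}

We first show that every invariant law is a mixture of limits of cavities with a finite load. We then find all such limits, and finally recover the parameters from a sample.

\subsection{Cavities with a finite load}

Put $\xi_n=(v_n,g_n)$ and $C^L(w)=\sum_{|x_n|\le L}\xi_n\xi_n^\dagger/(w-x_n)$, for $w=0$ or $\im w>0$. Block index $1$ refers to the observed channels (the $v_n$) and block index $2$ to the hidden ones (the $g_n$). Appendix A proves two facts.
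\begin{enumerate}
\item[(F1)] Given the levels $(x_n)$, each entry of $C^L(w)-C^{L'}(w)$ has second moment at most $\varepsilon_{L,L'}(w)$, a quantity that tends to $0$ in probability as $L,L'\to\infty$.
\item[(F2)] Let $C=\lim_L C^L(0)$. The scattering matrix $\cU$ of any finite principal submatrix of $C$ belongs to the COE ($\beta=1$) or the CUE ($\beta=2$).
\end{enumerate}

Let $\Sigma$ be any reaction function of finite size $k$, with scattering matrix $s$. Attaching it to $k$ hidden channels gives the infinite reaction function $K^\Sigma$, with
\begin{equation}\label{stub}
K^\Sigma=C_{11}+C_{12}\Sigma(1-C_{22}\Sigma)^{-1}C_{21},\qquad
S^\Sigma_M=\cU_{11}-\cU_{12}\,s\,(1+\cU_{22}s)^{-1}\cU_{21}.
\end{equation}
Here $\cU$ has size $M+k$. To see that the two formulas agree, put $a=(1+iC)\varphi$ and $b=(1-iC)\varphi=\cU a$. The condition $\varphi_2=\Sigma(C\varphi)_2$ is then the same as $a_2=-sb_2$.

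The inverses exist almost surely for all $z$. Indeed, let $Y(z)$ be a holomorphic matrix contraction whose law is invariant under multiplication by phases. Then $1+Y(i)$ is almost surely invertible, and by the maximum principle so is every $1+Y(z)$. This applies to $\cU_{22}s$. It also applies to the middle factor in $2(1-C_{22}\Sigma)=(1+iC_{22})(1+S_0s)(1+i\Sigma)$, where $S_0$ is the scattering matrix of $C_{22}$.

Let $\Lambda(\Sigma)$ be the law of $K^\Sigma$. By the first formula in (\ref{stub}), $\Lambda(\Sigma)$ is continuous in $\Sigma$ and $\Lambda(\Sigma\oplus0)=\Lambda(\Sigma)$. By the second formula and (F2), $\Lambda(\Sigma)$ is an invariant law, and equivalent loads give the same law.

For a matrix $h$ self-adjoint over $\F$, put $d=(1+h^2)^{1/2}$ and
\begin{equation}\label{rot}
\Sigma^{[h]}=h+d\,\Sigma(1-h\Sigma)^{-1}d .
\end{equation}
One checks that $1\pm i\Sigma^{[h]}=d^{-1}(1\pm ih)(1\pm i\Sigma)(1-h\Sigma)^{-1}d$. The scattering matrix of $\Sigma^{[h]}$ is therefore $U_hsU_h$ with $U_h=(1-ih)d^{-1}$, and so $\Sigma^{[h]}$ is equivalent to $\Sigma$.

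The load $\Sigma=-i\,1_N$, that is $s=0$, describes $N$ open hidden channels. For it $K^\Sigma=R-i\Gamma$, where
\begin{equation}\label{RG}
B=C_{12}(1+C_{22}^2)^{-1/2},\qquad \Gamma=BB^\dagger,\qquad R=C_{11}-BC_{22}B^\dagger .
\end{equation}
Uniformly in $a,b$, as $N\to\infty$,
\begin{equation}\label{small}
\E|R_{ab}|^2+\E|(\Gamma-1)_{ab}|^2=O(1/N).
\end{equation}
By exchangeability it is enough to check this on the $2\times2$ corner. There $K^\Sigma+i=2iY(1+Y)^{-1}$ with $Y=\cU_{11}$, and this has norm at most $4\|Y\|/\det(1-Y^\dagger Y)$. The block $Y$ has density proportional to $\det(1-Y^\dagger Y)^{\beta(N-1)/2-1}$ \cite{Fo}, which gives (\ref{small}).

\begin{lemma}\label{l1}
Let $K$ have an invariant law $\mu$. Almost surely $\Lambda(K_N)$ converges weakly to a random law $\Lambda_\infty$, and $\E\Lambda_\infty=\mu$.
\end{lemma}

\begin{proof}
Fix a load $\Sigma$ of size $N\ge M$. Let $\Sigma^U$ be obtained from it by a Haar distributed change of boundary conditions, independent of $C$. With $M$ observed channels, (\ref{stub})--(\ref{RG}) give
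\[
K_M^{\Sigma^U}=R+B\,(\Sigma^U)^{[C_{22}]}B^\dagger .
\]
Write $B=\Gamma^{1/2}(1_M,0)\,O$ with $O$ unitary over $\F$. Given $C$, the function $O(\Sigma^U)^{[C_{22}]}O^\dagger$ has the law of $\Sigma^U$, by invariance of Haar measure. Since $\Lambda(\Sigma^U)=\Lambda(\Sigma)$, we obtain the exact identity
\begin{equation}\label{key}
K^\Sigma_M\ \overset{\rm law}{=}\ R+\Gamma^{1/2}(\Sigma^U)_M\,\Gamma^{1/2},
\end{equation}
in which $(R,\Gamma)$ is independent of $\Sigma^U$.

Let $\mathcal G_N$ be generated by the equivalence classes of $K_N,K_{N+1},\dots$ By (\ref{corner}), a change of boundary conditions in the first $N$ channels fixes all these classes and acts on $S_N$ by (\ref{act}). Hence the conditional law of $K_M$ given $\mathcal G_N$ is the law of $(\Sigma^U)_M$ for $\Sigma=K_N$. Apply the reverse martingale theorem to a countable convergence determining family of test functions. It shows that these conditional laws converge weakly, almost surely, to the conditional law of $K_M$ given $\bigcap_N\mathcal G_N$. By (\ref{small}) and (\ref{key}), the $M\times M$ marginal of $\Lambda(K_N)$ has the same limit. So $\Lambda_\infty$ is the conditional law of $K$ given $\bigcap_N\mathcal G_N$.
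\end{proof}

\subsection{Limits of loaded cavities}\label{s:lim}

Let $\Sigma$ be a finite or infinite reaction function with $\Sigma(i)=-i\kappa$, where $\kappa\ge0$ is diagonal. By the Herglotz representation, its rows and columns with $\kappa_j=0$ vanish identically. Thus $\Sigma=\kappa^{1/2}F\kappa^{1/2}$, where $F$ is a reaction function with $F(i)=-i$. By the Schwarz lemma, the scattering matrix of $F(z)$ has norm at most $\rho=|z-i|/|z+i|$. (In the infinite case, apply the lemma first to the corners, which shows that $F(z)$ is bounded, and then to $F$.) With $c_z=(1+\rho)/(1-\rho)$ it follows that
\begin{equation}\label{F}
\|F(z)\|\le c_z,\qquad \im\big(F(z)^{-1}\big)\ge 1/c_z .
\end{equation}
In particular $\Sigma(z)$ has trace norm at most $c_z\Tr\kappa$.

Call a reaction function $\Sigma$ \emph{$A$-bounded} if $\Sigma=QFQ^\dagger$, where $F$ satisfies (\ref{F}) and $Q$ is a constant matrix over $\F$ with $\|Q\|_2^2\le A$. For finite loads $\Sigma^N$, padded with zeros, we write $\Sigma^N\to\omega=(f,\Sigma)$ if they are $A$-bounded for a common $A$ and, for every $z$,
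\begin{equation}\label{conv}
\|\Sigma^N(z)-\Sigma(z)\|_2\to0,\qquad \Tr\Sigma^N(z)\to\Tr\Sigma(z)-f(z).
\end{equation}
Every $\omega$ is such a limit. If $\Sigma_p$ is the $p\times p$ corner of $\Sigma$, then
\begin{equation}\label{approx}
\Sigma^{(p)}:=\Sigma_p\oplus\big(-\tfrac{f}{p}\,1_p\big)\to\omega\qquad(p\to\infty).
\end{equation}

\begin{lemma}\label{l2}
The limit (\ref{model}) exists. If $\Sigma^N\to\omega$, then $K^{\Sigma^N}\to K^\omega$ in probability. In particular $\mu_\omega$ is invariant.
\end{lemma}

\begin{proof}
By Vitali's theorem it suffices to work at a fixed $z$ with $M$ observed channels. Let $\Sigma=QFQ^\dagger$ be $A$-bounded, and let $w=0$ or $\im w>0$. These cases include $w=f(z)$, because either $f\equiv0$ or $\im f>0$ everywhere. Put $Z^L=(1_M\oplus Q)^\dagger C^L(w)(1_M\oplus Q)$. The Woodbury identity gives
\begin{equation}\label{wood}
K^L:=V_L^\dagger(w-X_L-G_L\Sigma G_L^\dagger)^{-1}V_L=Z^L_{11}+Z^L_{12}(F^{-1}-Z^L_{22})^{-1}Z^L_{21}.
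\end{equation}
Since $\im Z^L_{22}\le0$, the last inverse exists and has norm at most $c_z$, by (\ref{F}). Hence the first inverse exists too. The resolvent identity yields
\[
\|K^L-K^{L'}\|\le(1+c_z\|Z^L\|)(1+c_z\|Z^{L'}\|)\,\|Z^L-Z^{L'}\| .
\]
By the singular value decomposition of $Q$, the rotation invariance of the $g_n$, and (F1),
\[
\E\big[\|Z^L-Z^{L'}\|_2^2\,\big|\,(x_n)\big]\le(M+A)^2\varepsilon_{L,L'}(w).
\]
The same computation shows that $\|Z^L\|_2$ is bounded in probability. Thus $K^L$ converges in probability as $L\to\infty$, \emph{uniformly over all $A$-bounded loads}. With $w=f(z)$ this proves that (\ref{model}) exists. With $w=0$ and a finite load the limit is $K^\Sigma$.

It remains to compare the two sides at a fixed $L$. For a trace-class operator $Y$,
\[
\E|g_n^\dagger Yg_m-\delta_{nm}\Tr Y|^2\le2\|Y\|_2^2 .
\]
Take $Y=\Sigma^N-\Sigma$ and use (\ref{conv}). The finite matrix $-X_L-G_L\Sigma^NG_L^\dagger$ then converges in probability to the invertible matrix $f-X_L-G_L\Sigma G_L^\dagger$, and (\ref{wood}) finishes the proof.
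\end{proof}

\begin{lemma}\label{l3}
Every sequence of finite loads $\Sigma^N$ has a subsequence along which $\Lambda(\Sigma^N)$ converges to $\mu_\infty$ or to some $\mu_\omega$. If the $\Sigma^N$ are constant in $z$, then $\omega$ can be taken constant.
\end{lemma}

\begin{proof}
By the Takagi or the singular value decomposition we may pass to equivalent loads with $s^N(i)=\diag(r_j)$, where $0\le r_1\le r_2\le\dots\le1$. Then $\Sigma^N(i)=-i\kappa^N$ with $\kappa^N_j=(1-r_j)/(1+r_j)$.

\emph{Case 1: $\Tr\kappa^N\le A$ along a subsequence.} By (\ref{F}) and Montel's theorem we may assume that all entries of $\Sigma^N$, and its trace, converge locally uniformly. Call the entrywise limit $\Sigma$. Since $\kappa_J^N\le A/J$, the rows of $\Sigma^N(z)$ beyond the $J$-th have total Hilbert--Schmidt norm at most $c_zA/\sqrt J$. The same holds for the columns, so $\|\Sigma^N-\Sigma\|_2\to0$. The function
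\[
f(z):=\Tr\Sigma(z)-\lim_N\Tr\Sigma^N(z)=-\lim_J\lim_N\sum_{j>J}\Sigma^N_{jj}(z)
\]
is holomorphic, with $\im f\ge0$ and $\re f(i)=0$. Thus $\Sigma^N\to(f,\Sigma)$, and Lemma \ref{l2} applies. Constant loads have a constant limit.

\emph{Case 2: $\Tr\kappa^N\to\infty$.} Put $\gamma_N(z)=\Tr(1-s^N(z)^\dagger s^N(z))$, which depends only on the equivalence class of $\Sigma^N$. We have $\Tr\kappa^N\le\gamma_N(i)$, and (\ref{T}) and (\ref{F}) give $\gamma_N(z)\le4c_z\gamma_N(i)$. Normalising at $z$ instead of $i$ gives the reverse comparison. Hence $\gamma_N(z)\to\infty$ for every $z$.

Fix $z$ and pass to an equivalent load with $s^N(z)=\diag(r_j)$, $0\le r_j\le1$. Send a unit wave into the first observed channel, and let $b_j$ be the amplitude that leaves the cavity through hidden channel $j$. Unitarity of $\cU$ gives $\sum_j(1-r_j^2)|b_j|^2\le1$.

Let $Y^{(j)}$ be the scattering matrix of size $M+1$ obtained by treating channel $j$ as observed, and let $*$ label that channel. Then $(1+r_jY^{(j)}_{**})\,b_j=Y^{(j)}_{*1}$, so $|b_j|\ge|Y^{(j)}_{*1}|/2$. The law of $Y^{(j)}$ is preserved by (\ref{act}), which implies
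\[
\E|Y^{(j)}_{*1}|^2\ge\frac{\E\|Y^{(j)}\|_2^2}{(M+1)(M+2)} .
\]
Therefore $\E\|Y^{(j)}\|_2^2\le4(M+1)(M+2)/\gamma_N(z)$ for at least one $j$. Reattaching channel $j$ gives $\|S_M^{\Sigma^N}(z)\|\le y+y^2/(1-y)$ whenever $y=\|Y^{(j)}\|<1$. So $S_M^{\Sigma^N}(z)\to0$ in probability for all $M$ and $z$, that is, $\Lambda(\Sigma^N)\to\mu_\infty$.
\end{proof}

\subsection{Recovering the parameters}

\begin{lemma}\label{l4}
Let $K=K^\omega$. Then $\Lambda(K_N)\to\mu_\omega$ in probability, and Theorem \ref{t1}(b) holds. Moreover, there are random pairs $U_N,U_N'$ of unitary operators such that
\begin{equation}\label{gauge}
\|U_N(S_N(z)\oplus1)U_N'-s(z)\|_2\to0
\end{equation}
in probability, locally uniformly in $z$.
\end{lemma}

\begin{proof}
By Lemma \ref{l2} and the continuity of $\Lambda$, we can let $p=p(N)$ in (\ref{approx}) grow so fast that two differences tend to $0$ in probability. The first is $S_N-S_N^{\Sigma^{(p)}}$, in trace norm and locally uniformly in $z$. The second is the Prokhorov distance between $\Lambda(K_N)$ and $\Lambda(K_N^{\Sigma^{(p)}})$. It then suffices to prove the lemma for $K_N^{\Sigma^{(p)}}$. Write $\Sigma^{(p)}=QFQ$ with $Q\ge0$ diagonal and $\|Q\|_2^2\le A$.

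Exchange the roles of the observed and hidden channels in (\ref{RG}):
\[
B'=C_{21}(1+C_{11}^2)^{-1/2},\qquad\Gamma'=B'B'^\dagger,\qquad R'=C_{22}-B'C_{11}B'^\dagger ,
\]
where $C_{11}$ has size $N$. The pair $(R',\Gamma')$ satisfies (\ref{small}), whatever the value of $p$. Define
\[
\tilde Q=B'^\dagger Q,\qquad\tilde F=(F^{-1}-QR'Q)^{-1},\qquad\tilde\Sigma=\tilde Q\tilde F\tilde Q^\dagger .
\]
Since $R'$ is self-adjoint, $\tilde F$ satisfies (\ref{F}). We have
\[
\tilde\Sigma(1-C_{11}\tilde\Sigma)^{-1}=\tilde Q(\tilde F^{-1}-\tilde Q^\dagger C_{11}\tilde Q)^{-1}\tilde Q^\dagger=B'^\dagger Q(F^{-1}-QC_{22}Q)^{-1}QB' .
\]
By (\ref{stub}) and (\ref{rot}) this says that $\tilde\Sigma^{[C_{11}]}=K_N^{\Sigma^{(p)}}$. By the polar decomposition of $\tilde Q$, and after padding with zeros, $K_N^{\Sigma^{(p)}}$ is therefore equivalent to
\[
\hat\Sigma^N=|\tilde Q|\,\tilde F\,|\tilde Q|,\qquad|\tilde Q|=(Q\Gamma'Q)^{1/2}.
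\]

We claim that $\hat\Sigma^N\to\omega$ in probability, meaning almost surely along a subsequence of any subsequence. By (\ref{small}),
\[
\E\|QR'Q\|_2^2+\E\|Q(\Gamma'-1)Q\|_2^2=O(A^2/N),\qquad\E\big|\|\tilde Q\|_2^2-\|Q\|_2^2\big|=O(A/\sqrt N).
\]
Hence $\|\tilde F-F\|\le c_z^2\|QR'Q\|\to0$ and $\||\tilde Q|-Q\|\le\|Q(\Gamma'-1)Q\|^{1/2}\to0$, while $\|\tilde Q\|_2$ stays bounded. It follows that $\|\hat\Sigma^N-\Sigma^{(p)}\|_2\to0$. For the traces,
\[
\Tr\hat\Sigma^N-\Tr\Sigma^{(p)}=\Tr\big((\tilde F-F)|\tilde Q|^2\big)+\Tr\big(\Sigma^{(p)}(\Gamma'-1)\big).
\]
The first term tends to $0$. For the second, diagonalise over $\F$ the real and the imaginary part of $\Sigma^{(p)}(z)$, each of trace norm at most $c_zA$. The law of $\Gamma'$ is invariant under unitary conjugation over $\F$, so this term has mean modulus $O(c_zA/\sqrt N)$. Using a countable dense set of $z$ and Vitali's theorem, the claim follows from (\ref{approx}).

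Lemma \ref{l2} now gives $\Lambda(\hat\Sigma^N)\to\mu_\omega$. The scattering matrix $\hat s^N$ converges to $s$ in Hilbert--Schmidt norm, which gives (\ref{gauge}) and the convergence of eigenvalues. Finally,
\[
1-s=2i\Sigma+2\Sigma^2(1+i\Sigma)^{-1},\qquad 1-s^\dagger s=(1-s)+(1-s)^\dagger-(1-s)^\dagger(1-s).
\]
So $\Tr(1-s^\dagger s)$ equals $-4\im\Tr\Sigma$ plus a quantity continuous in the Hilbert--Schmidt norm. Together with (\ref{conv}), this gives (\ref{lln}).
\end{proof}

\subsection{Derivation of Theorem \ref{t1} and its corollaries}

\emph{Part (a).} By Lemmas \ref{l1} and \ref{l3}, every invariant law is $\E\Lambda_\infty$, where $\Lambda_\infty$ is almost surely $\mu_\infty$ or some $\mu_\omega$. Under $\mu_\omega$ we have $\Lambda_\infty=\mu_\omega$, by Lemma \ref{l4}. Under $\mu_\infty$ we have $\Lambda_\infty=\mu_\infty$, by (\ref{small}). For any mixture of these laws the mixing measure is thus the distribution of $\Lambda_\infty$, so it is unique. For an extreme law it must be a point mass.

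Conversely, suppose that $\mu_\omega$ is a proper convex combination of invariant laws, one of which is $\mu$. Then $\mu$ is absolutely continuous with respect to $\mu_\omega$. So $\Lambda_\infty=\mu_\omega$ holds $\mu$-almost surely, and $\mu=\mu_\omega$ by Lemma \ref{l1}. The point mass $\mu_\infty$ is also extreme.

\emph{Part (b)} is contained in Lemma \ref{l4}.

\emph{Part (c).} Put $\Theta=1-s(i)^2$ and $\tilde\Theta=1-\tilde s(i)^2$. These operators are compact and diagonal, with decreasing entries. Suppose that the two laws agree. By (\ref{gauge}) there are deterministic pairs $U_N,U_N'$ with $\|U_Ns(z)U'_N-\tilde s(z)\|\to0$ for all $z$. Taking $z=i$, both $U_N\Theta U_N^\dagger$ and $U_N'^\dagger\Theta U_N'$ converge in norm to $\tilde\Theta$. Hence $\tilde\Theta=\Theta$.

Let $P$ be the spectral projection of $\Theta$ for a nonzero eigenvalue. It has finite rank, and its commutators with $U_N$ and $U'_N$ tend to $0$ in norm. Along a subsequence, $PU_NP$ and $PU_N'P$ converge to unitary matrices for every such $P$. Let $U,U'$ be the direct sums of these limits, extended by the identity on $\ker\Theta$, where $s=\tilde s=1$. Then $\tilde s=UsU'$. Now (\ref{lln}) gives $\im\tilde f=\im f$, and hence $\tilde f=f$.

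Conversely, let $\tilde f=f$ and $\tilde s=UsU'$. As before $\tilde\Theta=\Theta$, and $U,U'$ commute with $\Theta$. Moreover $U'=U^{-1}$ on every eigenspace on which $s(i)\ne0$. By (\ref{corner}), the corners $\Sigma_J$ and $\tilde\Sigma_J$ are equivalent whenever $\kappa_J>\kappa_{J+1}$. Use such corners in (\ref{approx}), keeping $J$ fixed if $\kappa$ has finite rank. The approximating loads are then equivalent, and Lemma \ref{l2} shows that the two laws agree. \qed

\medskip
\emph{Corollary \ref{c1}.} The laws carried by constant functions form a face of the set of invariant laws. By Lemmas \ref{l1} and \ref{l3}, its extreme points are $\mu_\infty$ and the $\mu_\omega$ with $\omega$ constant. By part (b) the law determines $\kappa$ and $\alpha$. \qed

\medskip
\emph{Corollary \ref{c2}.} By part (b), $\|T_N(i)\|\to4\kappa_1/(1+\kappa_1)^2$ under $\mu_\omega$, whereas $T_N=1$ under $\mu_\infty$. So the condition holds exactly when the mixture contains only laws $\mu_\omega$ with $\Sigma=0$. If one such law is stationary, then by (\ref{lln}) the nonnegative harmonic function $\im f$ depends only on $\im z$. Therefore $f(z)=az+i\alpha$ with $a,\alpha\ge0$. \qed

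\subsection{Derivation of eq.~(\ref{dens})}

Let $\beta=1$ and $n=\lceil M/2\rceil$. Give the variables $t_1,\dots,t_n\in(0,1)$ the charges $e_a=1$. If $M$ is odd, add a variable $t_0=-u<0$ with charge $e_0=-\frac12$. In both cases $\sum_ae_a=M/2$. Define
\begin{equation}\label{I}
\begin{gathered}
w(t)=\prod_{a<b}|t_a-t_b|^{4e_ae_b}\prod_a|t_a(1-t_a)|^{e_a},\qquad\Pi(t,\theta)=\prod_{j=1}^k\prod_a(1-\theta_jt_a)^{e_a},\\
I(\theta)=\int w(t)\,\Pi(t,\theta)\,dt .
\end{gathered}
\end{equation}
Let ${}_2F_1$ be the hypergeometric function of a real symmetric $k\times k$ matrix \cite{Mu}. Appendix B proves that, for $\theta=\diag(\theta_j)$ with $0<\theta_j\le1$,
\begin{equation}\label{hyp}
{}_2F_1\big(-\tfrac M2,-\tfrac M2;\tfrac{k+1}2;1-\theta\big)=\frac{I(\theta)}{I(1)} .
\end{equation}

We also use the following published facts. Let $\cU\in\mathrm{COE}(M+k)$ with $k\ge M$.
\begin{enumerate}
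\item[(i)] The $M\times M$ block $S=\cU_{11}$ has density proportional to $(\det T)^{(k-M-1)/2}$, where $T=1-S^\dagger S$ \cite{Fo}.
\item[(ii)] For a real diagonal $\varrho$ with $\|\varrho\|<1$, the matrix $\cU'=\varrho+(1-\varrho^2)^{1/2}\cU(1+\varrho\,\cU)^{-1}(1-\varrho^2)^{1/2}$ has density $\big(\det(1-\varrho^2)^{1/2}/|\det(1-\varrho\,\cU')|\big)^{M+k+1}$ with respect to the COE \cite{Hua,Br}.
\item[(iii)] For $\mathcal V\in\mathrm{COE}(k)$ and a real diagonal $Y$ with $\|Y\|<1$, one has $\E|\det(1-Y\mathcal V)|^{-2a}={}_2F_1(a,a;\frac{k+1}2;Y^2)$ \cite{FK}.
\item[(iv)] ${}_2F_1(a,b;c;X)=\det(1-X)^{c-a-b}\,{}_2F_1(c-a,c-b;c;X)$ \cite[Theorem 7.4.3]{Mu}.
\end{enumerate}

Take the load $s=r\,1_k$ with $0<r<1$, and put $\tau=1-r^2$. By (\ref{stub}), $S_M^\Sigma$ is the block $\cU'_{11}$ in (ii) for $\varrho=0\oplus r\,1_k$. Let $T_1,\dots,T_M$ be the eigenvalues of $T$. Under the COE and given $\cU_{11}$, the block $\cU_{22}$ has the law of $UY_0U^\tp$. Here $U$ is Haar unitary and $Y_0=\diag(\sqrt{1-T_1},\dots,\sqrt{1-T_M},1,\dots,1)$. Apply (iii) with $Y=rY_0$ and $2a=M+k+1$, and then (iv) and (\ref{hyp}). The eigenvalues of $1-Y^2$ are $\theta_j=T_j+\tau(1-T_j)$ for $j\le M$, and $\theta_j=\tau$ for $j>M$. Collecting the powers of $\tau$ and $T_j$, we find that $S_M^\Sigma$ has the density
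\begin{equation}\label{finitek}
c_{M,k}\,\tau^{M(2M+1)/2}\;I(\theta)\prod_{j=1}^MT_j^{-(3M+2)/2}\big(1+\tau(T_j^{-1}-1)\big)^{-M-(k+1)/2},
\end{equation}
with $c_{M,k}$ independent of $\tau$.

Now let $\tau=4\alpha/k$ and $k\to\infty$. The loads converge to $(i\alpha,0)$, so $K^\Sigma\to K^{\rm id}(i\alpha)$ by Lemma \ref{l2}. The product in (\ref{finitek}) converges to $(\det T)^{-(3M+2)/2}e^{-2\alpha\Tr(T^{-1}-1)}$. It is bounded uniformly in $T$ and in $k\ge3M+2$, because $(1+x/k)^{-k/2}$ decreases with $k$ for $x\ge0$. Since $0\le\Pi\le1$ and $w$ is integrable (Appendix B), $I(\theta)$ converges boundedly to
\[
\int w(t)\prod_a\big(e^{-4\alpha t_a}\det(1-t_aT)\big)^{e_a}dt=(\det T)^{M/2}J_M .
\]
The domain of $S$ is bounded. By dominated convergence and normalisation, $c_{M,k}k^{-M(2M+1)/2}$ has a finite positive limit, which cannot depend on $\alpha$. The densities therefore converge in $L^1$ to a multiple, depending only on $M$, of
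\[
\alpha^{M(2M+1)/2}(\det T)^{-M-1}e^{-2\alpha\Tr(T^{-1}-1)}J_M .
\]
Finally, $dS$ is proportional to $|\det(1+iK)|^{-2(M+1)}dK$, and $\det T=\det(4\Gamma)/|\det(1+iK)|^2$. So $(\det T)^{-M-1}dS$ is proportional to $(\det\Gamma)^{-M-1}dK$, and (\ref{dens}) follows. \qed

\section{Appendices}

\subsection{Appendix A}

We prove (F1) and (F2). For $\beta=2$, (F2) is known from \cite{BO,Qiu}. Write the eigenvalues of a COE or CUE matrix $\cU$ of size $m$ as $-e^{-2ix_j/m}$ with $|x_j|<\pi m/2$. As $m\to\infty$ the points $x_j$ converge to $\mathrm{Sine}_\beta$. The explicit form factors give $\E|\Tr\cU^l|^2\le2m$ for all $l\ne0$ \cite{Fo,Ha}. By Parseval's identity,
\begin{equation}\label{var}
\E\Big|\sum_jh(x_j)\Big|^2\le\frac2\pi\int|h|^2\qquad\text{whenever }\int h=0 .
\end{equation}
By Fatou's lemma the same bound holds for $\mathrm{Sine}_\beta$ if $h$ is piecewise continuous with compact support.

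The Gaussian second moments show that (F1) holds with
\[
\varepsilon_{L,L'}(w)=\Big|\sum_{L<|x_n|\le L'}\frac1{w-x_n}\Big|^2+2\sum_{L<|x_n|\le L'}\frac1{|w-x_n|^2},
\]
provided that this tends to $0$ in probability. It does, by (\ref{var}) with $h(x)=1/x$ on $L<|x|\le L'$, and because $\sum_nx_n^{-2}<\infty$.

The reaction matrix of $\cU$ has the eigenvalues $-\cot(x_j/m)$, and independent eigenvectors that are Haar distributed over $\F$. Its $M\times M$ corner therefore has the law of
\[
Y^{-1/2}\Big(\sum_ja_jv_jv_j^\dagger\Big)Y^{-1/2},\qquad a_j=-\frac1m\cot\frac{x_j}m,\qquad Y=\frac1m\sum_jv_jv_j^\dagger ,
\]
with independent standard Gaussian $v_j\in\F^M$. As $m\to\infty$ we have $Y\to1$, and the terms with $|x_j|\le L$ converge in law to the $M\times M$ corner of $C^L(0)$. The sum of the other terms has second moment $O(1/L)$ uniformly in $m$, by (\ref{var}) and $|a_j|\le1/|x_j|$. So the corner converges in law to that of $C$.

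On the other hand, the corner is self-adjoint for every $m$. Its scattering matrix is thus unitary, and symmetric if $\beta=1$. By (\ref{corner}) the law of that matrix is preserved by (\ref{act}), so it is the circular ensemble. This proves (F2).

\subsection{Appendix B}

We prove (\ref{hyp}). For even $M$ it is a case of Kaneko's formula \cite{Ka}, and we follow his method of integration by parts. For odd $M$ the weight has two kinds of charge, as in the integrals of Dotsenko and Fateev \cite{DF} and of \cite{VWZ}. Both charges satisfy
\begin{equation}\label{charge}
1-2e_a^2=-e_a .
\end{equation}

First, $w$ is integrable. This is clear for even $M$. For odd $M$, let $t_1$ be the smallest of $t_1,\dots,t_n$. Then $(t_a-t_1)^4(t_a+u)^{-2}\le1$ for $a\ge2$, so $w\le t_1(t_1+u)^{-2}u^{-1/2}$. The integral of this bound over $u$ is a multiple of $t_1^{-1/2}$. It follows that $I(\theta)$ is a symmetric function, holomorphic for $\re\theta_j>0$, with $I(1)>0$.

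Put $q_j=\theta_j(1-\theta_j)$ and $\partial_j=\partial/\partial\theta_j$. We use Muirhead's theorem \cite[Theorem 7.5.5]{Mu}, written in the variables $\theta$. It says that the left side of (\ref{hyp}) is the only symmetric function, analytic at $\theta=1$ with value $1$ there, that is annihilated by all the operators
\[
\mathcal L_i=q_i\partial_i^2-\Big[1+\Big(M+\frac{k-3}2\Big)(1-\theta_i)\Big]\partial_i+\frac12\sum_{j\ne i}\frac{q_i\partial_i-q_j\partial_j}{\theta_i-\theta_j}-\frac{M^2}4 .
\]
By analyticity it is enough to prove $\mathcal L_iI=0$ for distinct $\theta_j\in(0,1)$.

Fix $i$ and put
\[
y=1-\theta_i,\qquad p_a=\frac{t_a}{1-\theta_it_a},\qquad P_1=\sum_ae_ap_a,\qquad P_2=\sum_ae_ap_a^2 .
\]
Then $\partial_i\Pi=-P_1\Pi$ and $\partial_i^2\Pi=(P_1^2-P_2)\Pi$. Consider the vector field with components $\phi(t_a)$, where $\phi(t)=t(1-t)/(1-\theta_it)$. Its divided differences are
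\[
\phi_{ab}:=\frac{\phi(t_a)-\phi(t_b)}{t_a-t_b}=1-y(p_a+p_b)-q_ip_ap_b ,
\]
and $\phi_{aa}:=\phi'(t_a)$ is given by the same expression. The quantity $(w\Pi)^{-1}\sum_a\partial_{t_a}\big(\phi(t_a)w\Pi\big)$ is the sum of four contributions.
\begin{itemize}
\item By (\ref{charge}), the divergence of the field and the pair factors of $w$ give
\[
2\sum_{a,b}e_ae_b\phi_{ab}-\sum_ae_a\phi_{aa}=\frac{M^2}2-\frac M2-(2M-2)yP_1-2q_iP_1^2+q_iP_2 .
\]
\item The factors $|t_a(1-t_a)|^{e_a}$ give $\frac M2+(\theta_i-2)P_1$.
\item The factors of $\Pi$ with $j=i$ give $-\theta_iP_1+q_iP_2$.
\item For each $j\ne i$, the factors of $\Pi$ give
\[
-\sum_a\frac{e_a\theta_jt_a(1-t_a)}{(1-\theta_it_a)(1-\theta_jt_a)}=-yP_1-\frac{(q_i\partial_i-q_j\partial_j)\Pi}{(\theta_i-\theta_j)\,\Pi}.
\]
\end{itemize}
Adding them, we obtain
\begin{equation}\label{div}
\sum_a\partial_{t_a}\big(\phi(t_a)\,w\Pi\big)=-2w\,\mathcal L_i\Pi .
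\end{equation}

The function $\phi$ is Lipschitz on $(-\infty,1]$ and vanishes at $0$ and $1$. The flow of the field therefore maps the domain of integration onto itself for all times. Also $\mathcal L_i\Pi/\Pi$ is bounded on that domain, because each $t_a/(1-\theta_jt_a)$ is. We may thus change variables along the flow in $\int w\Pi\,dt$ and differentiate in time under the integral. This shows that (\ref{div}) integrates to zero, with no boundary term. Hence $\mathcal L_iI=0$, which proves (\ref{hyp}).

As a check, for $M=k=1$ direct integration gives $I(0)=2$ and $I(1)=\pi/2$. Their ratio $4/\pi$ is the mean of $|1-e^{i\varphi}|$ over the circle, as (iii) requires.

\end{document}
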